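# How small can the mixing weight be? Sharp limits for testing linearity against Gaussian mixture autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meitz and Saikkonen (2017) found the null limit of the likelihood ratio (LR) test of a stationary Gaussian AR($p$) model against a two-regime Gaussian mixture autoregression with a common intercept. They keep the weight parameter away from zero and one. We determine how far this restriction can be relaxed when $p$ is fixed and the regime parameters lie in a compact set. Their critical values remain valid if and only if the lower bound on the weight is of larger order than $T^{-1/2}$. Suppose further that the parameter set contains, in its interior, the true autoregression with doubled error variance. Then the statistic diverges whenever the bound is $o(T^{-1/2})$. With an unrestricted weight, $LR_T/\log\log T$ converges in probability to $\lfloor p/2\rfloor+\frac12$ if the true intercept is nonzero, and to $\lfloor p/2\rfloor$ if it is zero. For regime-specific intercepts and $p\ge2$ we find the exact first-order growth for every bound that is $o(T^{-1/2})$, and we show that it is a detection boundary that no test can improve.

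## 1 Introduction

In the Gaussian mixture autoregressive (GMAR) model of Kalliovirta, Meitz and Saikkonen (2015), the regime probabilities depend on recent observations. A weight parameter $\alpha$ gives the long-run frequency of a regime. A two-regime model is linear if its regimes coincide, and also if $\alpha$ is zero or one.

Meitz and Saikkonen (2017), henceforth MS, derive the limiting null distribution of the LR test of linearity when the regimes share an intercept and $\alpha$ lies in a fixed compact subset of $(0,1)$. In their Section 3.1 they set the boundary values aside as requiring restrictive assumptions. Rare regimes are a common reason for fitting such models, so one would like to know how much of the restriction is needed.

The closest earlier work concerns independent data. Hartigan (1985) showed that the LR statistic for a normal location mixture diverges when the mean is unbounded. Bickel and Chernoff (1993) and Liu and Shao (2004) obtained the rate $\log\log T$, and Hall and Stewart (2005) and Azaïs, Gassiat and Mercadier (2006) studied the loss of power.

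When variances differ, the Fisher information for the weight can be infinite even on a compact parameter set. Li, Chen and Marriott (2009), Chen and Li (2009), and Kasahara and Shimotsu (2015, 2019) therefore penalize or bound the weight. Cai, Jeng and Jin (2011) find the polynomial scale on which heteroscedastic contamination can be detected. Battey, McCullagh and Xiang (2024) treat infinite information for one fully specified contaminating distribution. The general theory of Ekvall et al. (2026) assumes a uniform quadratic expansion and yields tight limits. None of these results gives the behavior of the GMAR statistic when the weight may approach zero.

We let the weight range over $[\underline\alpha_T,1-\underline\alpha_T]$, keep the order fixed and the regime parameters in a compact set, and make three contributions. (1) The limit of MS survives exactly when $T^{1/2}\underline\alpha_T\to\infty$. (2) If the parameter set allows the error variance to double, the statistic diverges when $T^{1/2}\underline\alpha_T\to0$. We give matching upper and lower bounds on its growth. They cover every such sequence $\underline\alpha_T$ when the intercepts are free, and they cover the unrestricted weight in the model of MS. The constant depends on $p$ through $\lfloor p/2\rfloor$, the number of free frequencies in a singular Toeplitz covariance matrix. (3) In the same settings, with an extra condition if $p=1$, we construct alternatives which show that no other test avoids this cost.

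Section 2 describes the model. Section 3 studies the LR statistic, Section 4 gives the lower bound for all tests, and Section 5 concludes. Appendices A–C contain the proofs.

Throughout, $p\ge1$, $d=p+1$, $k=\lfloor p/2\rfloor$, and $\mathbf 1$ is the $d$-vector of ones. The symbols $P$, $E$ and $\|\cdot\|_q$ refer to the null distribution, with $\|\cdot\|=\|\cdot\|_2$. We write $|\cdot|$ for the Euclidean or operator norm and $\preceq$ for the positive semidefinite order. The positive constants $c$ and $C$ may change between occurrences, but they do not depend on $T$ or on the alternative considered. The relation $\asymp$ means equality up to such constants.

## 2 The GMAR model

### 2.1 General formulation

A regime is a stationary Gaussian AR($p$) model with parameter $\theta=(\phi_0,\phi_1,\dots,\phi_p,\sigma^2)$. Let $\mathsf n_j(\cdot;\theta)$ be the density of $j$ consecutive observations from it, and let $\Gamma(\theta)$ be the covariance matrix of $d$ consecutive observations. The map from $\theta$ to the mean and $\Gamma(\theta)$ is a diffeomorphism onto the product of $\mathbb R$ and the positive definite symmetric Toeplitz matrices.

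Put $\boldsymbol y_{t-1}=(y_{t-1},\dots,y_{t-p})$. The GMAR model with parameter $\psi=(\alpha,\theta_1,\theta_2)$ has conditional density

$$
\frac{(1-\alpha)\mathsf n_{d}(y_t,\boldsymbol y_{t-1};\theta_1)+\alpha\mathsf n_{d}(y_t,\boldsymbol y_{t-1};\theta_2)}{(1-\alpha)\mathsf n_p(\boldsymbol y_{t-1};\theta_1)+\alpha\mathsf n_p(\boldsymbol y_{t-1};\theta_2)} .
$$

The numerator is the stationary density of $(y_t,\boldsymbol y_{t-1})$. The sample is $(y_{1-p},\dots,y_T)$.

### 2.2 Two particular versions

**Free intercepts.** The parameters $\theta_1$ and $\theta_2$ vary independently over a set $\Theta$.

**Common intercept.** In addition, $\theta_1$ and $\theta_2$ have the same first coordinate. As in MS, $\Theta$ is then the product of a set for $\phi_0$ and a set for the other coordinates.

A statement applies to both versions unless one is named.

## 3 The LR test with a shrinking bound on the weight

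### 3.1 The null hypothesis and the test statistic

**Assumption 1.** The data follow a stationary Gaussian AR($p$) model with parameter $\theta^*$. This is an interior point of $\Theta$, a compact subset of the stationarity region with $\sigma^2>0$.

Fix a sequence $\underline\alpha_T\in[0,\frac12]$. Call $\psi$ *admissible* if it belongs to the version considered and $\underline\alpha_T\le\alpha\le1-\underline\alpha_T$. By relabeling the regimes we always take $\alpha\le\frac12$.

Let $\Gamma_*=\Gamma(\theta^*)$, and let $x_t\sim N(0,I_d)$ be $\Gamma_*^{-1/2}$ times the centered vector $(y_t,\boldsymbol y_{t-1})$. Under a regime $\theta$ this vector has law $N(\mu\Gamma_*^{-1/2}\mathbf 1,\Sigma)$. Here $\mu$ is the regime mean minus the true mean, and $\Sigma=\Gamma_*^{-1/2}\Gamma(\theta)\Gamma_*^{-1/2}$. Let $r_\theta$ be the density of this law relative to $N(0,I_d)$. For a function $f$ of $x_t$, write $\bar f=E[f(x_t)\mid\boldsymbol y_{t-1}]$. Define

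$$
G=(1-\alpha)r_{\theta_1}+\alpha r_{\theta_2},\qquad l=\log(G/\bar G),\qquad L_T(\psi)=\sum_{t=1}^Tl(x_t),\qquad h^2=E(e^{l/2}-1)^2 .
$$

Thus $L_T$ is the conditional log-likelihood ratio against the true model, and $h$ is a conditional Hellinger distance. Let $L_T^0$ be the maximum of $L_T$ over the linear models, so that $L_T^0=O_p(1)$. The test statistic is

$$
LR_T=\sup_{\psi\text{ admissible}}D_T(\psi),\qquad D_T(\psi)=2[L_T(\psi)-L_T^0].
$$

Its size is governed by the quantities

$$
R_T=\log^+\frac1{T^{1/2}\underline\alpha_T}\in[0,\infty],\qquad \rho_T=\min\{e^{2R_T},\sqrt{\log T}\},\qquad \beta_T^2=\min\{1+R_T,\sqrt{\log T}\}.
$$

There is one exception: **in the common-intercept model with $\phi_0^*=0$ we set $\beta_T=1$.** In all cases $\beta_T^2\le\rho_T$, and we define

$$
\ell_T=2k\log\rho_T+2\log\beta_T .
$$

### 3.2 Localization

The numerator and denominator of $G/\bar G$ could in principle nearly cancel. Time reversibility rules this out.

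**Lemma 1.** *If Assumption 1 holds, then $\operatorname{Var}F(G)\le C\|F(G)-F(\bar G)\|^2$ for every $\psi$ and every function $F$ such that $F(G)$ and $F(\bar G)$ are square integrable.*

**Lemma 2.** *Let Assumption 1 hold.*

*(i) For all $u$, $P(L_T(\psi)>u)\le e^{-u}$. If $Th^2\ge1$, then $P(L_T(\psi)>-Th^2/2)\le C_q(Th^2)^{-q}$ for every $q\ge1$.*

*(ii) With probability tending to one, $L_T(\psi)<0$ for all $\psi$ with $Th^2\ge T^{1/10}$.*

*(iii) If $h\to0$, then $|\theta_1-\theta^*|+\alpha|\theta_2-\theta^*|\to0$.*

Only admissible parameters with $Th^2\le T^{1/10}$ therefore matter. We call them *near* if $|\theta_2-\theta^*|\le\delta_0$ and *distant* otherwise. The constant $\delta_0>0$ is fixed in the next lemma.

### 3.3 A second regime near the true model

**Lemma 3.** *Let Assumption 1 hold, let $\delta_0$ be small, and put $S=G-1$. Uniformly over $\psi$ with both regimes within $\delta_0$ of $\theta^*$ and $\|S\|\le T^{-2/5}$,*

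$$
L_T(\psi)=\sum_{t=1}^T(S-\bar S)(x_t)-\frac T2\|S-\bar S\|^2+o_p(1)\le O_p(1)\,T^{1/2}\|S\|-cT\|S\|^2+o_p(1). \tag{1}
$$

*For large $T$ this set contains all near parameters. The supremum of $L_T$ over them is therefore $O_p(1)$.*

### 3.4 A distant second regime

For $s>1$ put $B=s\Gamma_*-(s-1)\Gamma(\theta)$ and $\tilde B=\Gamma_*^{-1/2}B\Gamma_*^{-1/2}$. Completing the square shows that $Er_\theta^s$ is finite exactly when $B\succ0$, and that then

$$
Er_\theta^s=(\det\Sigma)^{(1-s)/2}(\det\tilde B)^{-1/2}\exp\{\tfrac12s(s-1)\mu^2\,\mathbf 1'B^{-1}\mathbf 1\}. \tag{2}
$$

The *tilted law*, which has density $r_\theta^s/Er_\theta^s$ relative to $N(0,I_d)$, is $N(m,\Omega)$ with

$$
m=\Gamma_*^{1/2}\xi,\qquad \xi=s\mu B^{-1}\mathbf 1,\qquad \Omega=\Sigma\tilde B^{-1}=\frac{s\tilde B^{-1}-I}{s-1}\asymp\tilde B^{-1}. \tag{3}
$$

A suitable tilted law locates the observations that carry information about a rare regime. When $B$ is nearly singular, it lies far out in the tails, even though $\theta$ stays in a compact set. The next lemma counts the essentially different tilted laws.

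**Lemma 4.** *Fix $C_0$, and let $\rho\ge3$, $\beta\ge1$ and $0<\eta<\frac12$. Consider the pairs $(B,\xi)$ in which $B$ is a symmetric $d\times d$ Toeplitz matrix and*

$$
\rho^{-2}I\preceq B\preceq C_0I,\qquad B\xi\in\mathbb R\mathbf 1,\qquad|\xi|\le\rho,\qquad\xi'B\xi\le\beta^2 .
$$

*They can be split into at most $C\rho^k\beta(\eta^{-1}\log\rho)^C$ classes such that any two pairs in one class satisfy $\pm(B-B_0)\preceq\eta B_0$ and $(\xi-\xi_0)'B_0(\xi-\xi_0)\le\eta^2$.*

**Lemma 5.** *If Assumption 1 holds, then for every $\delta>0$,*

$$
2\sup_{\psi\text{ distant}}L_T(\psi)\le\ell_T+\delta\log\rho_T+O_p(1).
$$

*If $\Gamma(\theta)\prec2\Gamma_*$ for all $\theta\in\Theta$, the right side can be replaced by $O_p(1)$. If $T^{1/2}\underline\alpha_T\to\infty$, the supremum is nonpositive with probability tending to one.*

### 3.5 Many nearly uncorrelated alternatives

**Lemma 6.** *Let Assumption 1 hold and fix $\delta\in(0,1)$. Let $K=K_T\to\infty$ with $K=T^{o(1)}$. Take regimes $\theta^{(1)},\dots,\theta^{(K)}\in\Theta$ whose density ratios $r_j$ satisfy $2\le\|r_j\|^2<\infty$, and put*

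$$
\tau^2=2(1-\delta)\log K,\qquad\alpha_j=\frac{\tau}{T^{1/2}\|r_j-\bar r_j\|},\qquad\psi_j=(\alpha_j,\theta^*,\theta^{(j)}).
$$

*Suppose that*

*(a) $(\log K)\max_{i\ne j}E[r_ir_j]/(\|r_i\|\|r_j\|)\to0$, and*

*(b) $T\max_jE[(\alpha_jr_j)^2\min(\alpha_jr_j,1)]=O(K^{-q})$ for every $q$.*

*Let $P_j$ be the law of the sample under the stationary GMAR model $\psi_j$. Then $K^{-1}\sum_jP_j-P\to0$ in total variation, and $\min_jP_j\big(2L_T(\psi_j)\ge(1-\delta)\tau^2\big)\to1$.*

To construct such regimes we use two more assumptions.

**Assumption 2.** The point obtained from $\theta^*$ by doubling the error variance is interior to $\Theta$.

**Assumption 3.** $T^{1/2}\underline\alpha_T\to0$. In the common-intercept model with $\phi_0^*\ne0$, moreover, $R_T\ge\sqrt{\log T}$ for large $T$.

Assumption 3 always holds if $\underline\alpha_T=0$, or if $\underline\alpha_T=T^{-x}$ with $x>\frac12$.

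**Lemma 7.** *Let Assumptions 1–3 hold and let $\liminf\ell_T/\log\rho_T>0$. For every small $\delta>0$ there are regimes satisfying the conditions of Lemma 6 such that, for large $T$, all $\psi_j$ are admissible and $2\log K\ge\ell_T-(4k+2)\delta\log\rho_T$.*

### 3.6 The LR test statistic

Let $LR_T^\circ$ be the common-intercept statistic with $\alpha$ fixed at $\frac12$. By Theorem 1 and Section 3.5.2 of MS, it has the same chi-bar-squared limit as the statistic for any fixed compact interval of weights in $(0,1)$.

**Theorem 1.** *Let Assumption 1 hold.*

*(i) Consider the common-intercept model. If $T^{1/2}\underline\alpha_T\to\infty$, then $LR_T=LR_T^\circ+o_p(1)$. Otherwise, for every $u>0$,*
$$\limsup_T\,[P(LR_T>u)-P(LR_T^\circ>u)]>0 .$$

*(ii) $LR_T=O_p(1)$ if $\liminf T^{1/2}\underline\alpha_T>0$, or if $\Gamma(\theta)\prec2\Gamma_*$ for all $\theta\in\Theta$.*

*(iii) If Assumption 2 holds and $T^{1/2}\underline\alpha_T\to0$, then $LR_T\to\infty$ in probability.*

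Part (ii) shows that Assumption 2 cannot simply be dropped from part (iii).

**Theorem 2.** *If Assumptions 1–3 hold, then $LR_T=\ell_T+o_p(\log\rho_T)$. In particular, $LR_T/\ell_T\to1$ in probability when $p\ge2$.*

**Free intercepts (continued).** Here

$$
\ell_T=\lfloor p/2\rfloor\min\{4R_T,\log\log T\}+\min\{\log(1+R_T),\tfrac12\log\log T\}.
$$

Under Assumptions 1 and 2, the growth therefore passes through two stages before it saturates.

| Lower bound $\underline\alpha_T$ | Limit of $LR_T/\log\log T$ |
|---|---|
| $T^{-1/2}(\log T)^{-x}$, $0<x\le\frac14$ | $4x\lfloor p/2\rfloor$ |
| $T^{-1/2}\exp\{-(\log T)^x\}$, $0<x\le\frac12$ | $\lfloor p/2\rfloor+x$ |
| $T^{-x}$ with $x>\frac12$, or zero | $\lfloor p/2\rfloor+\frac12$ |

**Common intercept (continued).** Under Assumptions 1 and 2 and with $\underline\alpha_T=0$, the limit of $LR_T/\log\log T$ is $\lfloor p/2\rfloor+\frac12$ if $\phi_0^*\neq0$, and $\lfloor p/2\rfloor$ if $\phi_0^*=0$. The jump occurs because a zero intercept forces both regimes to have the same mean.

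## 4 A lower bound for all tests

The statistic $D_T(\psi)$ compares one GMAR model with the best-fitting linear autoregression. It measures the evidence available to an investigator who has been told the alternative.

**Theorem 3.** *Let Assumptions 1–3 hold, and let $p\ge2$ or, more generally, $\liminf\ell_T/\log\rho_T>0$. For every $\delta\in(0,1)$ there are admissible stationary GMAR alternatives $\psi_1,\dots,\psi_K$, depending on $T$, with laws $P_j$ such that*

$$
\frac1K\sum_{j=1}^KP_j\big(D_T(\psi_j)\ge(1-\delta)\ell_T\big)\to1,
$$

*and yet every sequence of tests satisfies*

$$
\frac1K\sum_{j=1}^KP_j(\text{reject})-P(\text{reject})\to0 .
$$

The constant is sharp. By Theorem 2, the test that rejects when $LR_T\ge(1+\delta)\ell_T$ has null rejection probability tending to zero. It rejects whenever $D_T(\psi)\ge(1+\delta)\ell_T$ for some admissible $\psi$. Hence $1-\delta$ cannot be replaced by $1+\delta$.

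## 5 Conclusions

The test of MS tolerates any lower bound on the weight that is of larger order than $T^{-1/2}$, and no other. Under the conditions of Theorem 3, searching over rarer regimes costs $\ell_T$ on the LR scale, whichever test is used.

Some questions remain open. We have not derived a limit law for the centered statistic. For a nonzero common intercept and $R_T\to\infty$ more slowly than $\sqrt{\log T}$, we prove only divergence and the upper bound. For $p=1$ with $\ell_T=o(\log\rho_T)$, we prove divergence but not its exact order.

## Appendix A. Details for the upper bounds

The maximal correlation coefficients of a stationary Gaussian autoregression decay geometrically (Kolmogorov and Rozanov, 1960). Theorem 1.1 of Shao (1995) then gives, for $q\ge2$,

$$
\Big\|\sum_{t=1}^T\{f(x_t)-Ef\}\Big\|_q\le C_q\big(T^{1/2}\|f\|_2+T^{1/q}\|f\|_q\big). \tag{4}
$$

### Proof of Lemma 1

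Write $G_t=G(x_t)$ and $\bar G_t=g(\boldsymbol y_{t-1})$. Every density $\mathsf n_j$ is invariant under reversal of its arguments. Reversing $(y_t,\dots,y_{t-p})$ therefore preserves the null law and $G_t$, and it turns $\bar G_t$ into $\bar G_{t+1}$. Hence $F(G_t)$ and $F(G_{t+1})$ are both at $L^2$ distance $\|F(G)-F(\bar G)\|$ from $F(\bar G_{t+1})$.

Choose $n$ such that the maximal correlation of $x_t$ and $x_{t+n}$ is at most $\frac12$. Then

$$
\operatorname{Var}F(G)\le\|F(G_{t+n})-F(G_t)\|^2\le4n^2\|F(G)-F(\bar G)\|^2.\qquad\blacksquare
$$

Let $\chi(y)$ denote $\log y$ clipped to $[-1,1]$. Since $|\chi(G)-\chi(\bar G)|\le\min(|l|,2)\le C|e^{l/2}-1|$, Lemma 1 gives

$$
\operatorname{Var}\chi(G)\le Ch^2. \tag{5}
$$

### Proof of Lemma 2

(i) The first bound follows from $Ee^{L_T}=1$. For the second, put $f=\max(l,-2)$. Then $l\le f\le2(e^{l/2}-1)$, so $Ef\le-h^2$. Also $E|f|^j\le C_jh^2$ for $j\ge2$. Now apply (4) with exponent $2q$ and Markov's inequality.

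(ii) With probability tending to one, $\max_t|x_t|^2\le3\log T$. On this event $L_T$ is Lipschitz in $\psi$ with constant $T^C$. Hence the set $\{Th^2\ge T^{1/10}\}$ contains a deterministic net, of size polynomial in $T$, on which $L_T$ comes within one of its supremum. Apply (i) at the net points with $q$ large.

(iii) At any limit point of a sequence with $h\to0$, (5) shows that $\chi(G)$ is constant. As $G$ is continuous and has mean one, $G\equiv1$. Distinct normal densities are linearly independent and $1-\alpha\ge\frac12$. Thus $\theta_1=\theta^*$, and either $\alpha=0$ or $\theta_2=\theta^*$. $\blacksquare$

### Proof of Lemma 3

Expand $S=\sum_{\nu\ne0}c_\nu\mathsf H_\nu$ in orthonormal Hermite polynomials, with $|\nu|$ the total degree, and put $v=\alpha(1-\alpha)$. We first show that, when both regimes are within a small $\delta_0$ of $\theta^*$,

$$
|c_\nu|\le C2^{-|\nu|}\|S\|,\qquad v\,|\Gamma(\theta_2)-\Gamma(\theta_1)|^2\le C\|S\|. \tag{6}
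$$

For $u\in\mathbb C^d$ the generating function of the coefficients is

$$
M(u)=1+\sum_{\nu\ne0}\frac{c_\nu u^\nu}{\sqrt{\nu!}}=(1-\alpha)e^{q_1(u)}+\alpha e^{q_2(u)},
$$

where $q_i(u)=\mu_i\mathbf 1'\Gamma_*^{-1/2}u+\frac12u'(\Sigma_i-I)u$. Write $q_2-q_1=g_1+g_2$ with $g_1$ linear and $g_2$ quadratic. Put $\tilde g=g_2+(1-2\alpha)g_1^2/6$, which is the reparameterization of Kasahara and Shimotsu (2015, 2019).

The Bernoulli cumulants of orders two to four are $v$, $v(1-2\alpha)$ and $v(1-6v)$. Hence the Taylor polynomial of $\log M$ of degree four is $q_0+\kappa_3+\kappa_4$, where

$$
q_0=(1-\alpha)q_1+\alpha q_2+\tfrac12vg_1^2,\qquad\kappa_3=vg_1\tilde g,
$$
$$
\kappa_4=v\Big\{\frac{\tilde g^2}2+\frac{1-2\alpha}3g_1^2\tilde g-\frac{3+(1-2\alpha)^2}{144}g_1^4\Big\}.
$$

Let $[\cdot]$ denote the largest absolute coefficient of a polynomial, and put $\Delta^4=[g_1]^4+[g_2]^2\le1$. For every $\alpha\in[0,\frac12]$, the polynomials multiplying $v$ in $\kappa_3$ and $\kappa_4$ vanish together only if $g_1=g_2=0$. They are homogeneous of degrees three and four under $(g_1,g_2)\mapsto(\lambda g_1,\lambda^2g_2)$. Compactness therefore gives $v\Delta^4\le C([\kappa_3]+[\kappa_4])$.

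The coefficients of $q_0+\kappa_3+\kappa_4$ are polynomials without constant term in the bounded numbers $c_\nu$, $|\nu|\le4$. Consequently

$$
[q_0]+[\kappa_3]+v\Delta^4\le C\|S\| .
$$

This proves the second part of (6). Next,

$$
Me^{-q_0}=\{(1-\alpha)e^{-\alpha(g_1+g_2)}+\alpha e^{(1-\alpha)(g_1+g_2)}\}e^{-vg_1^2/2}
$$

differs from one by at most $Cve^{C\Delta^2|u|^2}$. Its Taylor polynomial of degree three is $1+\kappa_3$. Cauchy's estimates in the variable $\Delta u$ give

$$
|Me^{-q_0}-1-\kappa_3|\le Cv\Delta^4|u|^4e^{C\Delta^2|u|^2}.
$$

For small $\delta_0$ it follows that $|M(u)-1|\le C\|S\|\exp\{|u|^2/(8e)\}$. Cauchy's estimate on the polydisc with radii $(4e\nu_i)^{1/2}$ now proves the first part of (6).

By hypercontractivity, $\|\mathsf H_\nu\|_4\le3^{|\nu|/2}$. Thus $F=\sum_\nu2^{-|\nu|}|\mathsf H_\nu|$ belongs to $L^4$, and $|S|\le C\|S\|F$. Apply (4) to each $\mathsf H_\nu$ and each product $\mathsf H_\nu\mathsf H_{\nu'}$, and sum with the weights in (6). Uniformly in $\psi$, this gives

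$$
\sum_tS(x_t)=O_p(T^{1/2})\|S\|,\qquad\sum_tS(x_t)^2=\{T+O_p(T^{1/2})\}\|S\|^2 .
$$

The same argument applies to $\bar S$, with mean square $\|\bar S\|^2$ and the same error bounds.

If $\|S\|\le T^{-2/5}$, the envelope shows that $\max_t|S(x_t)|$ and $\sum_t|S(x_t)|^3$ are uniformly $o_p(1)$, and likewise for $\bar S$. Expanding $\log(1+S)-\log(1+\bar S)$ and using $\|S\|^2-\|\bar S\|^2=\|S-\bar S\|^2$ gives the equality in (1). Lemma 1 gives $\|S-\bar S\|\ge c\|S\|$, and hence the inequality.

Finally, $|\chi(1+S)-S|\le CS^2$, so (5) and the envelope give $\|S\|\le Ch+C\|S\|^2$. For near parameters, Lemma 2(iii) shows that $\theta_1\to\theta^*$ and $\|S\|\to0$ uniformly. Therefore $\|S\|\le Ch\le CT^{-9/20}$. $\blacksquare$

### Proof of Lemma 4

Let $J(\omega)=[\cos((i-j)\omega)]_{i,j=1}^d$ and $\epsilon=1/(\mathbf 1'B^{-1}\mathbf 1)$. The matrix $B-\epsilon\mathbf 1\mathbf 1'$ is Toeplitz and positive semidefinite. It has rank $p$ and null vector $B^{-1}\mathbf 1$.

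We use Carathéodory's theorem (Grenander and Szegő, 1958, Section 4.1). It states that a positive semidefinite Toeplitz matrix of rank $p<d$ is the moment matrix of a unique measure on the circle with $p$ atoms. Our matrix is real, so the measure is symmetric. It has no atom at frequency zero, because the null vector is not orthogonal to $\mathbf 1$. Hence

$$
B=\epsilon J(0)+\sum_{i=1}^k\lambda_iJ(\omega_i)+(p-2k)\lambda_0J(\pi),\qquad0<\omega_1<\dots<\omega_k<\pi . \tag{7}
$$

Let $\mathbf v(\omega)$ be the coefficient vector of the polynomial $(1+z)^{p-2k}\prod_i(1-2z\cos\omega_i+z^2)$. It spans the null space just described, is Lipschitz in $\omega$, and has norm at least one. So $\xi=\zeta\mathbf v(\omega)$ for a scalar $\zeta$ with $|\zeta|\le\rho$.

Deleting any term present in (7) leaves a singular matrix, and $J(\omega)\preceq dI$. All the weights therefore lie in $[\rho^{-2}/d,C_0]$. Put $\eta'=c\eta$. Discretize the logarithms of the weights at mesh $\eta'$ and the frequencies at mesh $\eta'/\rho$. This gives at most $C\rho^k(\eta^{-1}\log\rho)^C$ classes.

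Since $x'J(\omega)x=|\sum_jx_je^{\mathrm ij\omega}|^2$, two members of one class satisfy

$$
|(x'Bx)^{1/2}-(x'B_0x)^{1/2}|\le C\eta'(x'B_0x)^{1/2}+C\eta'|x|/\rho\le C\eta'(x'B_0x)^{1/2}.
$$

Fix a representative $(B_0,\omega^0)$ of the class. Every member satisfies $|\xi-\zeta\mathbf v(\omega^0)|\le C\eta'$. Hence the scalar $\zeta\{\mathbf v(\omega^0)'B_0\mathbf v(\omega^0)\}^{1/2}$ is at most $C\beta$ in absolute value. Discretizing it at mesh $\eta'$ multiplies the number of classes by at most $C\beta/\eta'$. For small $c$, both required inequalities hold. $\blacksquare$

### Proof of Lemma 5

Fix a small $\delta>0$. For $H=1,2,4,\dots\le2T^{1/10}$, let $\mathcal S_H$ be the set of distant parameters with $H/2<Th^2\le H$. The lower bound is omitted when $H=1$.

We use the increasing convex function $\Psi(y)=y^2/(1+y)\asymp\min(y,y^2)$. It satisfies $\Psi(\lambda y)\le\lambda^2\Psi(y)$ for $\lambda\ge1$, and $y\min(y',1)\le2\Psi(y)+2\Psi(y')$.

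**Step 1: Normalizing the weight.** Put $\varsigma=E\chi(G)$. By Lemma 2(iii), $\theta_1\to\theta^*$, $\alpha\to0$ and $\varsigma\to0$ uniformly over distant parameters. By (5), the $L^2$ norm of $G-e^\varsigma$ on the unit ball is at most $Ch$. On that ball,

$$
G-e^\varsigma=-\varsigma+(\theta_1-\theta^*)'\nabla_\theta r_{\theta^*}+\alpha(r_{\theta_2}-1)+o(|\varsigma|+|\theta_1-\theta^*|+\alpha).
$$

The constant function and the components of $\nabla_\theta r_{\theta^*}$ are linearly independent polynomials, while $r_{\theta_2}$ is not a polynomial. By compactness, $|\varsigma|+|\theta_1-\theta^*|+\alpha\le Ch$. In particular $\|\chi(G)\|\le Ch$. Since

$$
\min(\alpha r_{\theta_2},1)\le C|\chi(G)|+|(1-\alpha)r_{\theta_1}-1|,
$$

there is $C_1\ge1$ such that, on $\mathcal S_H$,

$$
|\theta_1-\theta^*|+\alpha+\|\min(\alpha r_{\theta_2},1)\|\le b:=(C_1H/T)^{1/2}. \tag{8}
$$

Write $r=r_{\theta_2}$. Choose $a\ge\alpha$ with $\|\min(ar,1)\|=b$, and put $w=\log(ar)$. Then $T^{-1}\le b^2\le a\le Cb$.

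On $\{w>0\}$ the norm $|x|$ is uniformly large, and so $x'\nabla w\le(1-2c)|x|^2$ there. Gaussian integration by parts with the vector field $(e^w-1)_+x/|x|^2$ gives

$$
E(e^w-1)_+=E\Big[\frac{e^wx'\nabla w+(d-2)(e^w-1)}{|x|^2};\,w>0\Big]\le(1-c)E[e^w;w>0].
$$

Thus $E[e^w;w>0]\le CP(w>0)\le Cb^2$, and

$$
E\Psi(e^w)\le Cb^2. \tag{9}
$$

**Step 2: Choosing the tilt.** Let $s$ minimize the log-convex function $Ee^{sw}$ over $[1,2]$, and let $A\ge b^2$ be the minimum. For a small constant $c_0>0$, the logarithmic derivative at $1+c_0$ is at most $\log a+C<0$. So $s\ge1+c_0$. Write $E_s$ for expectation under the tilted law (3). Then $E_sw\le0$, with equality if $s<2$.

The Kullback–Leibler divergence of the tilted law from $N(0,I_d)$ is $sE_sw-\log A\le\log T$. Therefore

$$
|\xi|^2+|B^{-1}|\le C\log T,\qquad\xi'B\xi=s\mu\mathbf 1'\xi\le C|\mu|\sqrt{\log T}. \tag{10}
$$

By compactness of the set of normalized coefficients, any quadratic polynomial of a normal $d$-vector is at most its mean with probability at least $c$. Hence

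$$
b^2\ge a^2(E[r^s;w\le0]-1)\ge a^2(cEr^s-1).
$$

As $a\ge\underline\alpha_T$, we get $Er^s\le CHe^{2R_T}$. Then (2) and $\tilde B\preceq2I$ give

$$
|B^{-1}|^{1/2}\le CHe^{2R_T},\qquad\xi'B\xi\le C(1+R_T+\log H).
$$

Combine these bounds with (10) and $|\xi|^2\le|B^{-1}|\,\xi'B\xi$. It follows that $(B,\xi)$ satisfies the conditions of Lemma 4 with

$$
\rho=C_\delta H^2\rho_T^{1+\delta},\qquad\beta=CH\beta_T .
$$

This includes the common-intercept model with $\phi_0^*=0$. There (8) gives $|\mu|\le Cb$, so $\xi'B\xi\le C$ by (10). If $\Gamma(\theta)\prec2\Gamma_*$ on $\Theta$, then $B$ is uniformly positive definite, and $\rho_T$ and $\beta_T$ can be replaced by one from here on.

With $z=\Omega^{-1/2}(x-m)$ we have

$$
sw=\log A-\tfrac12\log\det\Omega+\tfrac12|x|^2-\tfrac12|z|^2. \tag{11}
$$

As a polynomial in $z$, $w$ has nonconstant coefficients of order $O(\rho^2)$. Its average over the sphere $|z|^2=d$ is $E_sw$. So $w\le0$ at some point of the sphere, and $w=0$ at some point if $s<2$. Within distance $\rho^{-2}$ of that point, $\min(e^w,1)^2\ge ce^{sw}$. Consequently

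$$
b^2\le A\le C\rho^{2d}b^2,\qquad\text{and}\qquad|w|\le C\rho^2(1+|z|^2)\ \text{ if }s<2. \tag{12}
$$

**Step 3: Cells.** Let $\Lambda=C_2\log\rho$ with $C_2$ large, and let $\eta=c/\Lambda$. Split $\mathcal S_H$ according to Lemma 4 and according to whether $s=2$. Refine the partition so that each cell has a representative, marked by the subscript $0$, with

$$
|\log A-\log A_0|\le\eta,\qquad|s-s_0|\le\eta\gamma .
$$

Here $\gamma=\max(2-s_0,\rho^{-2})$ if $s_0<2$, and $\gamma=0$ otherwise. By (12), the refinement costs a factor $C(\eta^{-1}\log\rho)^2$. There are thus at most $C\rho^{k+\delta}\beta$ cells.

Fix a cell, and let $z$ refer to its representative. By (3), $\pm(\Omega-\Omega_0)\preceq C\eta\Omega_0$ and $|\Omega_0^{-1/2}(m-m_0)|\le C\eta$. By (11), $sw-s_0w_0$ is then a quadratic polynomial in $z$ with coefficients $O(\eta)$.

Fix an integer $n\ge2$. In view of (8), every $G$ in the cell belongs to the family

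$$
G_u=U+W,\qquad U=e^{C_3bQ_1(x)},\qquad W=u_0^ne^{w_u},\qquad w_u=w_0+C_3\eta\{u_1\gamma w_0+Q_2(z)\}.
$$

Here $u_0\in[0,1]$, $u_1\in[-1,1]$, and $Q_1,Q_2$ are quadratic polynomials with coefficients in $[-1,1]$. The vector $u$ collects these numbers. It ranges over a box whose dimension $D$ depends only on $p$.

Put $V=1+|z|^2+(2-s_0)|w_0|$. By (12), $\gamma|w_0|\le CV$. If the constant in $\eta$ is small, then $|w_u-w_0|\le V/\Lambda$ and $|\nabla_uw_u|\le V$.

**Step 4: The gradient on a cell.** Let $c_1=\min(c_0,\frac14)$. We have $\Psi(e^{w_0})\le\exp\{s_0w_0-c_1(2-s_0)|w_0|\}$, and $z$ is standard normal under the tilted law. Thus

$$
E[\Psi(e^{w_0})e^{c_1V}]\le CA_0\le C\rho^{2d}b^2 .
$$

Put $Y=V^ne^{w_u}$, so that $\Psi(Y)\le V^{2n}e^{2V/\Lambda}\Psi(e^{w_0})$. Use (9) on $\{V\le\Lambda\}$ and the last display on $\{V>\Lambda\}$. For large $C_2$, and by Jensen's inequality, we obtain

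$$
E\Psi(\bar Y)\le E\Psi(Y)\le C\Lambda^{2n}b^2. \tag{13}
$$

From now on, gradients are taken in $u$. We have $W\le Y$ and $|\nabla W|\le CW^{1-1/n}Y^{1/n}$. By the conditional Hölder inequality, the same bounds hold for $\bar W$ and $\bar Y$.

Put $X=b(1+|x|^2)$. On $\{|x|\le\log T\}$ we have $X=o(1)$ and $|U-1|+|\nabla U|\le CX$, and likewise for $\bar U$. On this set,

$$
\frac{|\nabla G_u|}{G_u}\le C\{X+\min(Y,Y^{1/n})\},\qquad\frac{|\nabla G_u||1-G_u|}{G_u}\le C(X+Y)\{X+\min(Y,1)\}.
$$

So the $j$th power of the first quantity, for $2\le j\le n$, and the second quantity are both at most $C\{X^2+\Psi(Y)\}$. The same holds with $\bar G_u$ and $\bar Y$.

Off this set, all these integrands are at most $Ce^{CX}(1+Y+\bar Y)$. By (10), $V\le C(|x|^2+\log T)$. Also $e^{w_u}\le e^{w_0+V/\Lambda}$, and $e^{w_0}$ is bounded in $L^{1+c_0}$. The integrands therefore have a moment of order $1+c$ that is bounded by a power of $T$. Since $P(|x|>\log T)$ decays faster than every power of $T$, Hölder's inequality shows that this region contributes $O(T^{-1})$.

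Let $l_u=\log(G_u/\bar G_u)$. Since $E\nabla G_u=E\nabla\bar G_u$,

$$
E\nabla l_u=E\frac{(1-G_u)\nabla G_u}{G_u}-E\frac{(1-\bar G_u)\nabla\bar G_u}{\bar G_u}.
$$

By (13), each of $|E\nabla l_u|$, $E|\nabla l_u|^2$ and $E|\nabla l_u|^n$ is at most $C\Lambda^{2n}H/T$. Inequality (4) now gives

$$
\sup_u\Big\|\nabla\sum_tl_u(x_t)\Big\|_n\le M:=C\Lambda^{2n}H .
$$

**Step 5: Reduction to a finite set.** Take $n\ge\max\{2D,(k+3)/\delta\}$. Morrey's inequality on the box gives $|f(u)-f(u')|\le C\|\nabla f\|_{L^n(du)}|u-u'|^{1/2}$ for every continuously differentiable $f$.

Let $N=N_0\rho^\delta$ with $N_0\ge1$. Among the points $u$ that represent members of the cell, choose an $(MN)^{-2}$-net with at most $C(MN)^{2D}$ points. By Step 4 and Markov's inequality, the supremum of $L_T$ over the cell exceeds its maximum over the net by more than one with probability at most $CN^{-n}$.

There are at most $C\rho^{k+2}$ cells in $\mathcal S_H$. The exceptional probabilities therefore sum, over all cells and all $H$, to at most $CN_0^{-n}$. The nets for $\mathcal S_H$ have altogether at most

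$$
CN_0^{2D}H^{C_4}\rho_T^{k+C_4\delta}\beta_T
$$

points, where $C_4$ depends only on $p$. At each of them, Lemma 2(i) gives $P(L_T>y)\le C_qe^{-(1-\delta)y}H^{-q}$ for all $y\ge0$ and all $q$. Hence

$$
P\Big(\sup_{\psi\text{ distant}}L_T>y+1\Big)\le CN_0^{-n}+CN_0^{2D}\rho_T^{k+C_4\delta}\beta_Te^{-(1-\delta)y}.
$$

As $N_0$ and $\delta$ are arbitrary and $\beta_T\le\rho_T$, the first two assertions follow.

If $T^{1/2}\underline\alpha_T\to\infty$, then $\rho_T=\beta_T=1$ for large $T$. By (8), only shells with $H\ge cT\underline\alpha_T^2\to\infty$ are nonempty. Lemma 2(i) shows that $L_T\le-1$ at all their net points with probability tending to one. This proves the last assertion. $\blacksquare$

## Appendix B. Details for the lower bounds

### Proof of Lemma 6

We use the truncated second moment method (see Ingster and Suslina, 2003).

Lemma 1 gives $\|r_j-\bar r_j\|\asymp\|r_j\|$, so $T\alpha_j^2\|r_j\|^2\le C\tau^2$. Put $Y_j=\alpha_j(1+r_j+\bar r_j)$. The function $y^2\min(y,1)$ is comparable to the convex function $y^3/(1+y)$. By (b) and Jensen's inequality,

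$$
\eta:=\max_j\{\alpha_j+TE[Y_j^2\min(Y_j,1)]\}=O(K^{-q})\quad\text{for every }q .
$$

Write $G_j$ and $L_j$ for $G$ and $L_T$ at $\psi_j$. Put $\zeta_j=G_j/\bar G_j-1=\alpha_j(r_j-\bar r_j)/\bar G_j$. Since $\bar G_j\ge\frac12$, we have $\bar\zeta_j=0$, $|\zeta_j|\le2Y_j$, and

$$
|\zeta_j^2-\alpha_j^2(r_j-\bar r_j)^2|\le CY_j^2\min(Y_j,1),\qquad\overline{\zeta_i\zeta_j}\le4\alpha_i\alpha_j\overline{r_ir_j}.
$$

Let $f$ be either $\alpha_j^2(r_j-\bar r_j)^2$ or $\alpha_i\alpha_jr_ir_j$. Then $TE\min(f,f^2)\le2\eta$. Split $f$ according to whether $f\le1$. Applying (4) to the conditional expectation of the bounded part and the triangle inequality to the rest gives $E|\sum_t(\bar f-Ef)|\le C\eta^{1/2}$.

By (a) and Markov's inequality, there are therefore a sequence $\epsilon_T\to0$ and an event $\mathcal E$ with $P(\mathcal E^c)\le CK^2\eta^{1/4}$ on which, for all $i\ne j$,

$$
\Big|\sum_t\overline{\zeta_j^2}-\tau^2\Big|\le1,\quad\sum_t\overline{\zeta_j^2\min(|\zeta_j|,1)}\le1,\quad\sum_t\overline{\zeta_i\zeta_j}\le\epsilon_T,\quad|\bar G_j(x_1)-1|\le\epsilon_T .
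$$

The density of $P_j$ relative to $P$ is $Z_j=\bar G_j(x_1)e^{L_j}$. By stationarity, its Kullback–Leibler divergence is

$$
TE[G_j\log G_j]-(T-1)E[\bar G_j\log\bar G_j]\le T\operatorname{Var}G_j\le C\log K .
$$

The data processing inequality then gives $P_j(\mathcal E^c)\le(C\log K+\log2)/\log\{1/P(\mathcal E^c)\}\to0$, uniformly in $j$.

For $0\le\lambda\le2$ and $y>-1$,

$$
(1+y)^\lambda\le1+\lambda y+\tfrac12\lambda(\lambda-1)y^2+Cy^2\min(|y|,1).
$$

A product over $t$ of positive factors, each divided by its conditional mean, has expectation one. Apply this to the factors $(1+\zeta_j)^\lambda$ and $(1+\zeta_i)(1+\zeta_j)$. We get

$$
E[e^{\lambda L_j};\mathcal E]\le Ce^{\lambda(\lambda-1)\tau^2/2},\qquad E[e^{L_i+L_j};\mathcal E]\le e^{\epsilon_T}\quad(i\ne j).
$$

Taking $\lambda=1\pm\delta/2$ yields $P_j(\{|2L_j-\tau^2|>\delta\tau^2\}\cap\mathcal E)\le Ce^{-\delta^2\tau^2/8}$. This proves the second assertion.

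Let $Z_j'$ be $Z_j$ times the indicator of $\mathcal E\cap\{2L_j\le(1+\delta)\tau^2\}$. Uniformly in $i\ne j$,

$$
EZ_j'\to1,\qquad EZ_j'^2\le2K^{1-\delta^2},\qquad EZ_i'Z_j'\le1+o(1).
$$

Hence $K^{-1}\sum_jZ_j'\to1$ in $L^2$. Since $E|Z_j-Z_j'|=1-EZ_j'$, it follows that $K^{-1}\sum_jZ_j\to1$ in $L^1$. $\blacksquare$

### Proof of Lemma 7

Write $\rho=\rho_T\to\infty$ and $\rho_0=\rho^{1-\delta}$. Fix a small $\lambda>0$ and a small closed cube $O$ of frequency vectors with $0<\omega_1<\dots<\omega_k<\pi$. If $k=0$, then $O$ is a single point. Consider regimes with mean offset $\mu$ and covariance $2\Gamma_*-B$, where

$$
B=\epsilon J(0)+\lambda B_\omega,\qquad B_\omega=\sum_{i=1}^kJ(\omega_i)+(p-2k)J(\pi).
$$

By Assumption 2, these regimes lie in $\Theta$ when $\lambda$, $\epsilon$ and $|\mu|$ are small.

Let $\mathbf u=\mathbf u(\omega)=\mathbf v(\omega)/\mathbf 1'\mathbf v(\omega)$. The Vandermonde matrix of the frequencies in $B$ is uniformly invertible on $O$. Therefore

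$$
B\mathbf u=\epsilon\mathbf 1,\qquad\det B\asymp\epsilon,\qquad0\preceq B^{-1}-\epsilon^{-1}\mathbf u\mathbf u'\preceq CI .
$$

The roots defining $\mathbf v$ are simple, so the angle between $\mathbf u(\omega)$ and $\mathbf u(\omega')$ is of exact order $|\omega-\omega'|$.

**The family.** Let $\omega$ range over a grid in $O$ with mesh $\rho^\delta/\rho_0$. For each $\omega$, choose $(\epsilon,\mu)$ as follows.

1. *Free intercepts.* Put $\epsilon=\delta\min(R_T,\rho_0)/\rho_0^2$. Let $\mu/\epsilon$ range over a nonempty grid in $[\rho_0/2,\rho_0]$ with mesh $\epsilon^{-1/2}\log\rho$. Then $|\mu|\le\delta$.
2. *Common intercept, $\phi_0^*=0$.* Put $\mu=0$ and $\epsilon=\rho_0^{-2}$.
3. *Common intercept, $\phi_0^*\ne0$.* Let $1/\epsilon$ range over a grid in $[\rho_0/2,\rho_0]$ with mesh $\rho_0^{1/2}\log\rho$. The intercept $\phi_0^*$ then determines $\mu=\mu_0(\omega)+O(\epsilon)$.

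In case 3 we choose $O$ and $\lambda$ so that $|\mu_0|\ge c$ on $O$. To see that this is possible, let $g(B)$ be the sum of the autoregressive coefficients belonging to $2\Gamma_*-B$, so that the regime mean is $\phi_0^*/(1-g(B))$. The derivative $\dot g$ at zero is a nonzero linear functional, and $\dot g(\Gamma_*)=0$ by scale invariance.

The matrices $J(\omega)$ span the symmetric Toeplitz matrices, and $\Gamma_*$ is their integral against a positive spectral density. So $\dot g(J(\cdot))$ is a nonzero cosine polynomial of degree at most $p$ that changes sign in $(0,\pi)$. If $p=1$, it is therefore nonzero at $\pi$. If $p\ge2$, it is nonconstant and there is a frequency to vary. In either case $\dot g(B_\omega)\ne0$ on some cube $O$, and a small $\lambda$ gives the claim.

In all three cases, for large $T$,

$$
\epsilon\to0,\qquad|\mu|/\epsilon+\epsilon^{-1/2}\asymp\rho_0,\qquad\mu^2/\epsilon\le\delta R_T . \tag{14}
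$$

In case 3 the last bound uses Assumption 3. Two members with the same $\omega$ have comparable values of $\epsilon$, and their values of $\mu/\epsilon$ differ by at least $c\epsilon^{-1/2}\log\rho$. The number of members satisfies

$$
c\rho^{k(1-2\delta)}\beta_T^{1-\delta}/\log\rho\le K\le\rho^{k+1}.
$$

This gives the asserted bound on $\log K$. It also gives $K=T^{o(1)}$ and, for small $\delta$, $K\to\infty$.

**Admissibility.** By (2), $\|r_j\|^2\asymp\epsilon^{-1/2}e^{\mu^2/\epsilon}\to\infty$. By (14) and $\rho_0\le e^{2(1-\delta)R_T}$, we have $\|r_j\|^2\le Ce^{(2-\delta)R_T}$. Hence $\frac12\ge\alpha_j\ge T^{-1/2}e^{-R_T}=\underline\alpha_T$ for large $T$.

**Condition (a).** The ratio in (a) is the Hellinger affinity of two tilted laws with $s=2$. It is at most the affinity of any one-dimensional projections of these laws. For $N(m_1,\sigma_1^2)$ and $N(m_2,\sigma_2^2)$ the affinity is

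$$
\Big(\frac{2\sigma_1\sigma_2}{\sigma_1^2+\sigma_2^2}\Big)^{1/2}\exp\Big\{-\frac{(m_1-m_2)^2}{4(\sigma_1^2+\sigma_2^2)}\Big\}.
$$

By (3), the vector $\Gamma_*^{-1/2}x$ has tilted mean $2(\mu/\epsilon)\mathbf u$ and covariance comparable to $B^{-1}$.

If two members have the same $\omega$, project on $\mathbf 1$. The means are $2\mu/\epsilon$ and the variances are of order $1/\epsilon$. So the affinity is at most $e^{-c\log^2\rho}$.

If $\omega\ne\omega'$, project on a unit vector that is orthogonal to $\mathbf u(\omega)$ and has inner product at least $c\rho^\delta/\rho_0$ with $\mathbf u(\omega')$. Then $m_1=0$, $\sigma_1\asymp1$, and $|m_2|+\sigma_2\ge c\rho^\delta$ by (14). If $\sigma_2\ge\rho^{\delta/2}$, the first factor is at most $C\rho^{-\delta/4}$. Otherwise the second factor is at most $e^{-c\rho^\delta}$. Since $\log K\le C\log\rho$, condition (a) follows.

**Condition (b).** Take $s=2+c\epsilon$ with $c$ small. The matrix $s\Gamma_*-(s-1)\Gamma$ is then at least $B/2$. By (2) and (14), $Er_j^s\le C\rho_0e^{C\epsilon\rho_0^2}$. The quantity in (b) is at most

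$$
T\alpha_j^sEr_j^s\le C\tau^3\rho_0\exp\{-\epsilon(c\log T-C\rho_0^2)\}.
$$

Now $\rho_0^2=o(\log T)$ and $\epsilon\log T\ge c\rho^2/\rho_0^2=c\rho^{2\delta}$. The bound therefore decays faster than every power of $\rho$, and hence of $K$. $\blacksquare$

## Appendix C. Proofs of the theorems

### Proof of Theorem 1

(i) Suppose that $T^{1/2}\underline\alpha_T\to\infty$. By Lemmas 2, 3 and 5, it suffices to consider near parameters with $\|S\|\le MT^{-1/2}$, for each fixed $M$.

Put $\varpi=\theta_2-\theta_1$ and $\bar\theta=(1-\alpha)\theta_1+\alpha\theta_2$. With a common intercept, $|\varpi|\le C|\Gamma(\theta_2)-\Gamma(\theta_1)|$. By (6), $v|\varpi|^2\le CT^{-1/2}$. Since $v\ge\underline\alpha_T/2$, we get $\varpi\to0$ uniformly. Taylor expansion in $L^2$ gives

$$
G=r_{\bar\theta}+\tfrac12v\,\varpi'(\nabla_\theta^2r_{\bar\theta})\varpi+O(v|\varpi|^3).
$$

Let $\psi^\circ$ have weight $\frac12$, the same $\bar\theta$, and regime difference $2v^{1/2}\varpi$. The first two terms are unchanged, so the corresponding function $S^\circ$ satisfies $\|S-S^\circ\|=o(T^{-1/2})$ uniformly.

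By (6), the Hermite coefficients of $T^{1/2}(S-S^\circ)$ are bounded by $\min\{o(1),C2^{-|\nu|}\}$. Expansion (1), inequality (4) and dominated convergence give $L_T(\psi)=L_T(\psi^\circ)+o_p(1)$ uniformly. Thus $LR_T\le LR_T^\circ+o_p(1)$. The reverse inequality $LR_T\ge LR_T^\circ$ always holds.

Conversely, suppose that $\underline\alpha_T\le MT^{-1/2}$ along a subsequence, with $M>0$. Let $\theta'$ be $\theta^*$ with a slightly larger error variance, and put $\psi_T=(MT^{-1/2},\theta^*,\theta')$. By (1),

$$
L_T(\psi_T)=MZ_T'-\tfrac12M^2\|r_{\theta'}-\bar r_{\theta'}\|^2+o_p(1),\qquad Z_T'=T^{-1/2}\sum_t(r_{\theta'}-\bar r_{\theta'})(x_t).
$$

By Sections 3.3–3.5 of MS, $LR_T^\circ$ and $L_T^0$ are, up to $o_p(1)$, continuous functions of a vector $Z_T$ that vanish at zero. This vector is a normalized sum of polynomial martingale differences with nonsingular covariance. As $r_{\theta'}-\bar r_{\theta'}$ is not a polynomial, $(Z_T,Z_T')$ has a nondegenerate normal limit.

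With probability bounded away from zero, $Z_T$ is therefore small while $Z_T'$ is large, and then $LR_T^\circ\le u<LR_T$. Since $LR_T\ge LR_T^\circ$, the claim follows.

(ii) In the first case $\rho_T$ and $\beta_T$ are bounded. Both cases follow from Lemmas 2, 3 and 5.

(iii) For $K<j\le2K$, let $\theta^{(j)}$ be $\theta^*$ with its error variance multiplied by $2-2^{-j^2}$. For large $K$ these regimes lie in $\Theta$, and they have intercept $\phi_0^*$. Their tilted laws for $s=2$ are $N(0,(2^{j^2+1}-1)I)$, whose pairwise affinities are at most $C2^{-K/2}$.

For fixed $K$, the quantity in condition (b) of Lemma 6 tends to zero by dominated convergence. Also $\alpha_j\asymp T^{-1/2}$ eventually exceeds $\underline\alpha_T$. Let $K_T\to\infty$ so slowly that all $\psi_j$ are admissible, $K_T=T^{o(1)}$, and the quantity in (b) is at most $e^{-K_T}$. Lemma 6 shows that $\max_jL_T(\psi_j)\to\infty$ in probability under $K^{-1}\sum_jP_j$, and hence under $P$. Finally, $L_T^0=O_p(1)$. $\blacksquare$

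### Proof of Theorems 2 and 3

Suppose first that $\liminf\ell_T/\log\rho_T>0$. Apply Lemmas 6 and 7 with a constant $\delta'$ much smaller than $\delta$. Convergence in total variation gives the assertion of Theorem 3 about tests. It also shows that $L_T^0$ is tight under $K^{-1}\sum_jP_j$. Moreover, with $P_j$-probability tending to one uniformly in $j$,

$$
2L_T(\psi_j)\ge2(1-\delta')^2\log K\ge(1-\delta/2)\ell_T .
$$

Since $\ell_T\to\infty$, this proves Theorem 3.

As $LR_T\ge D_T(\psi_j)$ for every $j$, the event $LR_T\ge(1-\delta)\ell_T$ has probability tending to one under $K^{-1}\sum_jP_j$. The same then holds under $P$. This is the lower bound in Theorem 2.

In general, pass to a subsequence along which the bounded ratio $\ell_T/\log\rho_T$ converges. If its limit is positive, the preceding argument applies. If its limit is zero, the lower bound follows from $LR_T\ge0$. The upper bound follows from Lemmas 2, 3 and 5, because $\rho_T\to\infty$. $\blacksquare$
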